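# A determinantal identity for the Dirichlet process, and exact laws of renewal functions under Dirichlet mixtures of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study renewal processes whose interarrival law is a Dirichlet process mixture of exponential distributions. For every base measure, we prove that expectation commutes with all minors of the kernel of residual waiting times. When required for every prior guess, this property characterizes the Dirichlet process among discrete species sampling priors, apart from the trivial case of a single atom. It follows that the joint Laplace transform of mean ages and of increments of the harmonic renewal function is an explicit Fredholm determinant. If the mean interarrival time is a.s. finite, we also obtain the law of the renewal function with a length-biased first interval. The posterior transforms are finite-dimensional mixtures of these determinants. For the ordinary renewal function, we obtain closed-form prior and posterior laws when the base measure belongs to a family built on Tricomi's function. Under a logarithmic moment condition, these are the only non-degenerate base measures for which the long-run rate is independent of the transient part.

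**Key words and phrases.** Renewal function, Dirichlet process, gamma process, predictive distribution, Fredholm determinant.

**AMS subject classifications.** 62G05, 60G57, 60K05.

## 1 Introduction and motivation

Forecasts of failures, or of arrivals in a communication network, are commonly based on renewal models. The quantities to be forecast involve all the convolution powers of the interarrival distribution. A Bayesian nonparametric analysis therefore needs the law of highly nonlinear functionals of a random distribution function.

Let $X_1,X_2,\ldots$ be positive r.v.s, i.i.d. given a random d.f. $F$ with mean $\mu$. Put $S_k=X_1+\cdots+X_k$ and $S_0=0$. Let $N(t)$ be the number of events in $(0,t]$, and let $B_t=S_{N(t)+1}-t$ be the residual waiting time. The renewal function (r.f.) and the harmonic r.f. (Greenwood *et al.* (1982)) are
$$M(t)=\sum_{k\ge1}F^{*k}(t),\qquad H(t)=\sum_{k\ge1}\frac1kF^{*k}(t).$$
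For a bounded measurable $\psi$ with bounded support, define
$$L(\psi)=\int x\psi(x)\,dH(x)=E\Big[\sum_{k\ge1}X_k\psi(S_k)\,\Big|\,F\Big]=\int_0^\infty E[\psi(t+B_t)\,|F]\,dt. \tag{1}$$
The choice $\psi(x)=x^{-1}I_{(t,t+h]}(x)$, $t>0$, gives $H(t+h)-H(t)$. The choice $\psi=I_{[0,t]}$ gives
$$L(I_{[0,t]})=E[S_{N(t)}\,|F]=\mu M^*(t). \tag{2}$$
The middle term is $t$ minus the mean age. In the last term, which requires $\mu<\infty$, $M^*$ is the r.f. of the process whose first interval has law $x\,dF(x)/\mu$. It counts the events of a stationary process when time is measured from the last event preceding a fixed inspection instant.

Exact distribution theory for the Dirichlet process mainly concerns linear functionals, and functions of finitely many of them; see Cifarelli and Regazzini (1990) and the survey by Lijoi and Prünster (2009). Conti and Muliere (n.d.) put a Dirichlet prior on $F$. They point out that no closed form is available for the posterior law of $M(t)$, and that a prior is hard to specify directly on $M$, and so they turn to approximations. Coen *et al.* (2019) express the mean of $M(t)$ as a series over partitions.

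Here the Dirichlet prior is placed on the mixing measure of a mixture of exponentials, a standard model for network traffic (Feldmann and Whitt (1998)). For a fixed mixing measure, the renewal theory of this model is developed in Enriquez and Noiry (2020). Our main result is that, for every base measure,
$$E\det\big[E[g_j(B_{t_i})\,|F]\big]_{i,j\le k}=\det\big[E\,g_j(B_{t_i})\big]_{i,j\le k} \tag{3}$$
for all $k$, all times $t_i\ge 0$ and all bounded measurable $g_j$. In words, let $k$ renewal processes share the same random $F$. Every bounded antisymmetric statistic of their residual waiting times has the mean it would have if each process had its own independent $F$. As a consequence, the whole law of (1) is given by a Fredholm determinant built from the *predictive* law of $B_t$.

Several tools are borrowed. The change of variables in Lemma 1 goes back to Dixon (1905) and Anderson (1991). Formula (9) has the form of the identities for ratios of characteristic polynomials in Borodin *et al.* (2006). Lemma 3 is a version of a classical formula for Toeplitz and Wiener-Hopf operators (cf. Widom (1976)). Up to a constant, (1) is a linear statistic of the inverse Markov-Krein transform of the mixing measure (Kerov (1998)).

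Section 2 introduces the prior. Section 3 proves (3) and its converse, and Section 4 derives the exact laws. Section 5 treats the ordinary r.f. $M$ for a special family of base measures.

## 2 Prior and posterior distributions

Let $\alpha=a\pi$, where $a>0$ and $\pi$ is any probability measure on $(0,\infty)$. We take $P\sim\mathcal D(\alpha)$, a Dirichlet process, and
$$F(x)=\int(1-e^{-\lambda x})\,P(d\lambda).$$
Thus $X_i$ is exponential with a latent rate $\lambda_i$ drawn from $P$. Given $\boldsymbol X_n=(X_1,\ldots,X_n)$, the law of $P$ is the mixture of $\mathcal D(\alpha+\sum_i\delta_{\lambda_i})$ with respect to
$$q(d\lambda_1,\ldots,d\lambda_n\,|\boldsymbol X_n)\propto\prod_{i=1}^n\lambda_ie^{-\lambda_iX_i}\Big(\alpha+\sum_{j<i}\delta_{\lambda_j}\Big)(d\lambda_i); \tag{4}$$
see Lo (1984). A formula valid for all base measures, including those with atoms, therefore yields the posterior as well.

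We write $\nu(g)=\int g\,d\nu$. A hat denotes the Laplace transform of a function, or the Laplace-Stieltjes transform in the case of $F$, $M$ and $H$. Put
$$Y(s)=\int\frac{P(d\lambda)}{s+\lambda},\qquad P_s(d\lambda)=\frac{P(d\lambda)}{(s+\lambda)Y(s)},\qquad s>0.$$
Then $1-\widehat F(s)=sY(s)$ and $1+\widehat M(s)=1/(sY(s))$. Decomposing according to the last event before $t$, and using the lack of memory of the exponential law, we get
$$\int_0^\infty e^{-st}E[g(B_t)\,|F]\,dt=\frac1sP_s(\tilde g),\qquad \tilde g(\lambda)=\int_0^\infty g(x)\lambda e^{-\lambda x}dx. \tag{5}$$

Let $G$ be a gamma process with shape measure $\alpha$, so that $Ee^{-G(\phi)}=e^{-\alpha(\log(1+\phi))}$ for $\phi\ge0$. We may take $P=G/G(1)$, and then $P$ is independent of $G(1)$ (Ferguson (1973), Tsilevich *et al.* (2001)). If $D$ is bounded and vanishes whenever two of its $k$ arguments coincide, then
$$E\Big[e^{-G(\phi)}\int D\,dG^{\otimes k}\Big]=e^{-\alpha(\log(1+\phi))}\int D(\lambda_1,\ldots,\lambda_k)\prod_{j}\frac{\alpha(d\lambda_j)}{1+\phi(\lambda_j)}. \tag{6}$$
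For the indicator of a product of disjoint sets, (6) follows by differentiating the Laplace functional. Such products determine a measure off the diagonals, which gives the general case.

Finally, we put $\Delta(v)=\prod_{i<j}(v_j-v_i)$ and recall Cauchy's formula
$$\det\Big[\frac1{v_i+\lambda_j}\Big]=\frac{\Delta(v)\Delta(\lambda)}{\prod_{i,j}(v_i+\lambda_j)}.$$

## 3 The determinantal identity

The main results of this section are Propositions 1 and 2. With a view to Section 5, the preliminary lemma allows $\alpha$ to charge $0$, and includes a constant $\kappa\ge0$. Put
$$T(s)=\kappa+\int\frac{G(d\lambda)}{s+\lambda},\qquad \Phi(s)=\exp\Big\{-\kappa s-\int\log\frac{s+\lambda}{1+\lambda}\,\alpha(d\lambda)\Big\},$$
and $A(s)=-\Phi'(s)/\Phi(s)=\kappa+\int(s+\lambda)^{-1}\alpha(d\lambda)$. The function $\Phi$ decreases to $0$. If $\kappa=0$, then $sA(s)\to a$, so $\Phi(s)=s^{-a+o(1)}$ as $s\to\infty$.

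Let $P_s(d\lambda)=G(d\lambda)/((s+\lambda)T(s))$. This measure has mass at most one, and for $\kappa=0$ it is the $P_s$ of Section 2. Outside Lemma 1, $\kappa=0$ unless otherwise stated.

**Lemma 1** *The mean of $P_s$ is*
$$\overline P_s(d\lambda)=\Big\{\frac1{\Phi(s)}\int_s^\infty\frac{\Phi(w)}{w+\lambda}\,dw\Big\}\alpha(d\lambda). \tag{7}$$
*For positive $v_1,\ldots,v_k$ and bounded measurable $g_1,\ldots,g_k$,*
$$E\det[P_{v_i}(g_j)]=\det[\overline P_{v_i}(g_j)]. \tag{8}$$
*For $2k$ distinct positive numbers $u_i,v_i$,*
$$\det\Big[\frac1{v_i-u_j}\Big]\,E\prod_{i=1}^k\frac{T(u_i)}{T(v_i)}=\det[C(u_j,v_i)],\qquad C(u,v)=\frac1{v-u}+\int\frac{\overline P_v(d\lambda)}{u+\lambda}. \tag{9}$$

**Proof** We may assume $v_1<\cdots<v_k$, and we set $v_{k+1}=\infty$. By multilinearity,
$$\det[P_{v_i}(g_j)]=\int_{(0,\infty)^k}e^{-\sum_i y_iT(v_i)}\,dy\;\int\det\Big[\frac1{v_i+\lambda_j}\Big]\prod_jg_j(\lambda_j)\,G(d\lambda_j). \tag{10}$$
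With absolute values inserted, the right side is at most $k!\prod_j\|g_j\|_\infty$, so Fubini's theorem applies. The determinant vanishes on the diagonals, so (6) applies with $\phi(\lambda)=\sum_iy_i/(v_i+\lambda)$.

Define $w_1<\cdots<w_k$ by
$$1+\phi(\lambda)=\prod_i\frac{w_i+\lambda}{v_i+\lambda},\qquad\text{that is,}\qquad y_i=\frac{\prod_l(w_l-v_i)}{\prod_{l\ne i}(v_l-v_i)}. \tag{11}$$
The zeros and poles of $1+\phi$ interlace, so (11) is a bijection between $(0,\infty)^k$ and $\mathcal W=\prod_i(v_i,v_{i+1})$. Since $\partial y_i/\partial w_l=y_i/(w_l-v_i)$, Cauchy's formula gives $dy=\{\Delta(w)/\Delta(v)\}\,dw$. Moreover $\sum y_i=\sum(w_i-v_i)$, and hence
$$e^{-\kappa\sum y_i-\alpha(\log(1+\phi))}=\prod_i\frac{\Phi(w_i)}{\Phi(v_i)}.$$
A second use of Cauchy's formula gives
$$\frac{\Delta(w)}{\Delta(v)}\det\Big[\frac1{v_i+\lambda_j}\Big]\prod_j\frac1{1+\phi(\lambda_j)}=\det\Big[\frac1{w_i+\lambda_j}\Big].$$
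Since $\mathcal W$ is a product of intervals, we can integrate row by row:
$$E\det[P_{v_i}(g_j)]=\frac1{\prod_i\Phi(v_i)}\det\Big[\int_{v_i}^{v_{i+1}}\Phi(w)\int\frac{g_j(\lambda)}{w+\lambda}\,\alpha(d\lambda)\,dw\Big].$$
Adding to each row all the later rows replaces $v_{i+1}$ by $\infty$. The case $k=1$ is (7), and the general case is (8).

For (9), observe that
$$\frac1{v_i-u_j}\,\frac{T(u_j)}{T(v_i)}=\frac1{v_i-u_j}+\int\frac{P_{v_i}(d\lambda)}{u_j+\lambda}.$$
The determinant of the right side is a linear combination, with non-random coefficients, of the minors of the second matrix. Apply (8) to each minor. □

**Proposition 1** *Identity (3) holds for every base measure $\alpha$.*

**Proof** Both sides of (3) are bounded. They are continuous in $(t_1,\ldots,t_k)$, because a fixed time is a.s. not an event time, and the law of $B_t$ depends only on the rate of the current interval. By (5) and (8), they have the same $k$-fold Laplace transform. □

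**Remark** If $a>k$, the substitution (11) also gives the joint moments of the transform of the ordinary r.f. Omit the second integral in (10), and use $EG(1)^{-k}=\Gamma(a-k)/\Gamma(a)$. The result is
$$E\prod_{i=1}^k\big(1+\widehat M(v_i)\big)=\frac{\Gamma(a)}{\Gamma(a-k)}\;\frac{\det\big[\int_{v_i}^\infty w^{j-1}\Phi(w)\,dw\big]}{\Delta(v)\prod_iv_i\Phi(v_i)}. \tag{12}$$
Through (4), this covers the posterior moments of order $k<a+n$.

We now show that (3) is specific to the Dirichlet process.

**Proposition 2** *Fix the law of random weights $p_i\ge0$ with $\sum p_i=1$. For a prior guess $\pi$, let $P=\sum p_i\delta_{\xi_i}$, where the $\xi_i$ are i.i.d. from $\pi$ and independent of the weights. Suppose that (3) holds with $k=2$ for every finitely supported $\pi$. Then either one of the weights equals $1$ a.s., or there is $a>0$ such that $P\sim\mathcal D(a\pi)$ for every $\pi$.*

**Proof** On a finite set, every function has the form $\tilde g$. Hence (5) gives (8) for $k=2$, with $\overline P_v=EP_v$. Take $v_2=1$ and let $v_1\to\infty$, so that $P_{v_1}\to P$. In the coordinate $z=(\lambda-1)/(\lambda+1)\in(-1,1)$ we have $P_1(dz)=(1-z)P(dz)/(1-P(z))$.

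Choose $\pi=\epsilon\delta_x+\epsilon\delta_y+(1-2\epsilon)\pi_0$, with $x\ne y$ outside the finite support of $\pi_0$. With $g_1=I_{\{x\}}$ and $g_2=I_{\{y\}}$, the identity reads
$$(x-y)\,E\frac{P\{x\}P\{y\}}{1-P(z)}=\epsilon\,\big(EP_1\{y\}-EP_1\{x\}\big).$$
Divide by $\epsilon^2$ and let $\epsilon\to0$. Dominated convergence gives $(x-y)J(x,y)=J_0(y)-J_0(x)$, where, for $Z_l$ i.i.d. from $\pi_0$,
$$J(x,y)=E\sum_{i\ne j}\frac{p_ip_j}{1-p_ix-p_jy-\sum_{l\ne i,j}p_lZ_l},\qquad J_0(x)=E\sum_i\frac{(1-x)p_i}{1-p_ix-\sum_{l\ne i}p_lZ_l}.$$
Thus $J$ is a divided difference of a power series, and its coefficient of $x^my^n$ depends only on $m+n$.

Let $\Pi$ be the exchangeable partition probability function of the weights. That coefficient equals
$$\sum_{r\ge0}\frac{(m+n+r)!}{m!\,n!\,r!}\sum\Pi(m+1,n+1,r_1,\ldots,r_h)\prod_{l=1}^h EZ_1^{r_l},$$
where the inner sum runs over the partitions of $\{1,\ldots,r\}$, with block sizes $r_1,\ldots,r_h$. Rescaling $\pi_0$ separates the values of $r$. As $\pi_0$ varies, its first $r$ moments fill a set with non-empty interior, and this separates the monomials.

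Hence $\Pi(m+1,n+1,r_1,\ldots,r_h)/(m!\,n!)$ depends on $(m,n)$ only through $m+n$. By symmetry, $\Pi(n_1,\ldots,n_h)/\prod(n_l-1)!$ depends only on $h$ and $\sum n_l$. Every exchangeable partition with this property is a mixture of Ewens partitions with parameter $a\in[0,\infty]$ (Gnedin and Pitman (2006)). Since $\sum p_i=1$, the value $\infty$ has probability zero. So $P$ is $\mathcal D(a\pi)$ conditionally on a random $a\geq 0$, where $a=0$ means a single atom.

It remains to show that $a$ is constant. Return to the coordinate $\lambda$, and expand $P_v(g)=P(g)-c_1(g)/v+c_2(g)/v^2-\cdots$, where
$$c_1(g)=P(g\lambda)-P(g)P(\lambda),\qquad c_2(g)=P(g\lambda^2)-P(g)P(\lambda^2)-P(\lambda)c_1(g).$$
Let $\pi$ have three atoms, and let $g_1,g_2$ be its monic orthogonal polynomials of degrees one and two. The Dirichlet moments up to order three give
$$E[c_1(g_1)|a]=\frac{a\,\pi(g_1^2)}{a+1},\qquad E[c_1(g_2)|a]=0,\qquad E[c_2(g_2)|a]=\frac{a\,\pi(g_2^2)}{a+2}.$$
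Now (8) holds unconditionally by assumption. It holds given $a$ by Lemma 1, and trivially if $a=0$. Comparing the coefficients of $v_1^{-1}v_2^{-2}$ shows that $a/(a+1)$ and $a/(a+2)$ are uncorrelated. Both are strictly increasing in $a$, so $a$ is constant. □

## 4 Exact prior and posterior laws

The goal of this section is Proposition 3, which gives the joint law of $\mu$ and the functionals (1). We first show that (3) survives a change of measure by a power of $\mu$. The Laplace functional of $G$ shows that $\mu=P(1/\lambda)$ is a.s. finite if and only if $\Phi(0)<\infty$.

Assume $\Phi(0)<\infty$, and let $0<\beta<a$. Put
$$I_\beta(v)=\int_v^\infty w^{\beta-1}\Phi(w)\,dw,\qquad I_\beta(v,\lambda)=\int_v^\infty\frac{\lambda\,w^{\beta-1}\Phi(w)}{w+\lambda}\,dw,$$
$$Z_\beta=\frac{\Gamma(a)\,I_\beta(0)}{\Gamma(\beta)\Gamma(a-\beta)\Phi(0)},\qquad \overline P^{\,\beta}_v(d\lambda)=\frac{I_\beta(v)I_\beta(0,\lambda)/I_\beta(0)-I_\beta(v,\lambda)}{v^\beta\Phi(v)}\,\alpha(d\lambda). \tag{13}$$
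Let $E_\beta[\,\cdot\,]=E[\mu^{-\beta}\,\cdot\,]/Z_\beta$. For $\beta=0$ and arbitrary $\alpha$, we set $Z_0=1$, $E_0=E$ and $\overline P^{\,0}_v=\overline P_v$.

**Lemma 2** *If $\Phi(0)<\infty$ and $0<\beta<a$, then $E\mu^{-\beta}=Z_\beta$ and $E_\beta P_v=\overline P^{\,\beta}_v$. Moreover, (3) holds when the outer expectations are replaced by $E_\beta$.*

**Proof** Put $v_0=0$, and multiply (10) by
$$T(0)^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty y_0^{\beta-1}e^{-y_0T(0)}\,dy_0.$$
Tonelli's theorem gives $ET(0)^{-\beta}=I_\beta(0)/(\Gamma(\beta)\Phi(0))<\infty$, so Fubini's theorem still applies. Use (11) with indices $0,\ldots,k$. Then
$$y_0=\frac{w_0\cdots w_k}{v_1\cdots v_k},\qquad dy=\frac{\Delta(w_0,\ldots,w_k)}{v_1\cdots v_k\,\Delta(v_1,\ldots,v_k)}\,dw.$$
The product of this Jacobian, the Cauchy determinant in (10), and $\prod_j(1+\phi(\lambda_j))^{-1}$ is
$$\frac{\lambda_1\cdots\lambda_k}{v_1\cdots v_k}\,\frac{\Delta(w)\Delta(\lambda)}{\prod_{i\ge0,\,j\ge1}(w_i+\lambda_j)}=\frac{(-1)^k}{v_1\cdots v_k}\det\Big[1,\frac{\lambda_1}{w_i+\lambda_1},\ldots,\frac{\lambda_k}{w_i+\lambda_k}\Big]_{i=0}^k.$$
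The equality is Cauchy's formula with one point sent to infinity. Integrating and adding rows as in Lemma 1, we obtain
$$E\big[T(0)^{-\beta}\det[P_{v_i}(g_j)]\big]=\frac{(-1)^k\det\big[I_\beta(v_i),\ \alpha(g_1I_\beta(v_i,\cdot)),\ldots,\alpha(g_kI_\beta(v_i,\cdot))\big]_{i=0}^k}{\Gamma(\beta)\,\Phi(0)\prod_{i\ge1}v_i^\beta\Phi(v_i)}.$$
Using row $0$ to clear the first column turns the right side into $E[T(0)^{-\beta}]\det[\overline P^{\,\beta}_{v_i}(g_j)]$.

Finally, $T(0)=G(1)\mu$, and $G(1)$ is independent of $P$. This gives $E\mu^{-\beta}=Z_\beta$ and the analogue of (7) and (8) under $E_\beta$. The proof of Proposition 1 then applies. □

Let $\psi$ be complex-valued, bounded and measurable, with bounded support. With ordinary convolution of functions, put
$$e_\pm=\sum_{k\ge1}\frac{(\pm\psi)^{*k}}{k!},\qquad W(x,t)=e_+(x+t)+\int_0^te_+(x+y)\,e_-(t-y)\,dy.$$
Since $\|e^{2x}\psi^{*k}\|_\infty\le\|e^{2x}\psi\|_\infty\|e^{2x}\psi\|_1^{k-1}$, we have $|W(x,t)|\le c\,e^{-t}$ for some constant $c$. From $1+\widehat e_\pm=e^{\pm\widehat\psi}$ we get
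$$\int_0^\infty\!\!\int_0^\infty e^{-\lambda x-\gamma t}\,W(x,t)\,dx\,dt=\frac{1-e^{\widehat\psi(\lambda)-\widehat\psi(\gamma)}}{\lambda-\gamma}. \tag{14}$$
For a kernel with $|K(t,t')|\le c\,e^{-t'}$, the Fredholm determinant is
$$\mathrm{Det}(I-K)=1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int_{(0,\infty)^k}\det[K(t_i,t_j)]\,dt_1\cdots dt_k. \tag{15}$$
By Hadamard's inequality, the $k$th integrand is bounded by $c^kk^{k/2}e^{-\sum t_j}$. This bound justifies the interchanges of limits below.

**Lemma 3** *Let $P$ be a fixed discrete probability measure on $(0,\infty)$, and let $K_F(t,t')=E[W(B_t,t')\,|F]$. Then $e^{-L(\psi)}=\mathrm{Det}(I-K_F)$.*

**Proof** Suppose first that $P=\sum_{i\le N}p_i\delta_{\lambda_i}$, with all $p_i>0$. Then
$$sY(s)=1-\sum_i\frac{p_i\lambda_i}{s+\lambda_i}=\prod_{i=1}^N\frac{s+\gamma_i}{s+\lambda_i},\qquad 0=\gamma_1<\lambda_1<\cdots<\gamma_N<\lambda_N.$$
Since $\widehat H=-\log(sY)$, the measure $x\,dH(x)$ has density $\sum_i(e^{-\gamma_ix}-e^{-\lambda_ix})$. Hence $L(\psi)=\sum_i\{\widehat\psi(\gamma_i)-\widehat\psi(\lambda_i)\}$.

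Let $r_j$ be the residue of $1/(sY(s))$ at $-\gamma_j$. Partial fractions in (5) show that $B_t$ has density
$$\sum_{i,j}e^{-\gamma_jt}\,Q_{ji}\,e^{-\lambda_ix},\qquad Q_{ji}=\frac{r_jp_i\lambda_i}{\lambda_i-\gamma_j}.$$
Let $V_{il}=1/(\lambda_i-\gamma_l)$. Then $(QV)_{jl}$ is $r_j$ times the divided difference of $sY(s)$ at its zeros $-\gamma_j,-\gamma_l$. Therefore $QV=I$. The kernel $K_F$ has finite rank, and (14) gives
$$\mathrm{Det}(I-K_F)=\det\Big(I-QV+Q\,\mathrm{diag}(e^{\widehat\psi(\lambda_i)})\,V\,\mathrm{diag}(e^{-\widehat\psi(\gamma_l)})\Big)=e^{-L(\psi)}.$$

A general discrete $P$ is a total variation limit of finitely supported measures. Along such a sequence, the law of $(X_1,\ldots,X_k)$ converges in total variation for each $k$. Since $N(t)<\infty$ a.s., so does the law of $B_t$. We conclude by dominated convergence in (15) and in the last expression of (1). □

**Proposition 3** *Let either $\beta=0$ and $\alpha$ be arbitrary, or $0<\beta<a$ and $\mu<\infty$ a.s. For every bounded measurable complex $\psi$ with bounded support,*
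$$E\big[\mu^{-\beta}e^{-L(\psi)}\big]=Z_\beta\,\mathrm{Det}(I-K_\beta),\qquad K_\beta(t,t')=E_\beta W(B_t,t'). \tag{16}$$
*The kernel is continuous in $t$, and is given in terms of (7) and (13) by*
$$\int_0^\infty e^{-st}K_\beta(t,t')\,dt=\frac1s\int\Big\{\int_0^\infty\lambda e^{-\lambda x}\,W(x,t')\,dx\Big\}\overline P^{\,\beta}_s(d\lambda).$$
*The posterior transform $E[\mu^{-\beta}e^{-L(\psi)}\,|\boldsymbol X_n]$ is obtained by evaluating the right side of (16) for the base measure $\alpha+\sum_i\delta_{\lambda_i}$ and integrating with respect to (4).*

**Proof** The measure $P$ is a.s. discrete, so Lemma 3 applies. Take $E_\beta$ term by term in (15). By Proposition 1 or Lemma 2, with $g_j=W(\cdot,t_j)$,
$$E_\beta\det[K_F(t_i,t_j)]=\det[K_\beta(t_i,t_j)].$$
This proves (16). The remaining statements follow from (5) and (4). □

Take $\psi=\sum_jz_j\psi_j$ with imaginary $z_j$. For $\beta=0$, (16) is the joint characteristic function of the $L(\psi_j)$. When $\mu<\infty$ a.s., letting $\beta$ range over $(0,a)$ determines their joint law with $\mu$. By (2), this gives all the finite-dimensional prior and posterior laws of $M^*$.

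## 5 A prior placed directly on the renewal function

Formula (9) shows that a function of two variables determines the law of the whole r.f. We use this to exhibit Dirichlet priors under which $M$ is a *linear* functional of a gamma process.

Let $U$ be Tricomi's confluent hypergeometric function. For $a,b>0$, put
$$\alpha_{a,b}(d\lambda)=\frac{\lambda^{b-1}e^{-\lambda}}{\Gamma(a)\Gamma(a+b)\,|U(a,1-b,-\lambda+i0)|^2}\,d\lambda.$$
Ismail and Kelker (1979) proved that
$$\int\frac{\alpha_{a,b}(d\lambda)}{s+\lambda}=\frac{a\,U(a+1,2-b,s)}{U(a,1-b,s)}=-\frac d{ds}\log U(a,1-b,s).$$
So $\alpha_{a,b}$ has mass $a$, and its function $\Phi$ solves Kummer's equation
$$s\Phi''+(1-b-s)\Phi'-a\Phi=0. \tag{17}$$
These are multiples of the associated Laguerre measures. Nakano *et al.* (2026) identify the corresponding Dirichlet processes as spectral measures of random Jacobi matrices. The first assertion below is closely related to their result; our proof uses only Lemma 1 and (17).

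**Proposition 4** *Let $\alpha=\alpha_{a,b}$, and let $R$ be a gamma process with shape $\tilde\alpha=b\delta_0+\alpha$. Then, as processes,*
$$M(t)\overset d=\int_{[0,\infty)}\frac{1-e^{-ty}}y\,R(dy), \tag{18}$$
*where the integrand equals $t$ at $y=0$. For $z_l\ge0$ and $g(y)=\sum_lz_l(1-e^{-t_ly})/y$,*
$$E\big[e^{-\sum_lz_lM(t_l)}\,\big|\,\boldsymbol X_n\big]=\mathcal J(g)/\mathcal J(0). \tag{19}$$
*Here, with $\mathcal L(\phi)=e^{-\tilde\alpha(\log(1+\phi))}$,*
$$\mathcal J(g)=\int_{(0,\infty)^n}\prod_j\cos(\omega_jX_j)\bigg\{\sum_{\epsilon\in\{-1,0,1\}^n}\Big(-\frac12\Big)^{\sum|\epsilon_j|}\int_{(0,\infty)^n}e^{-\sum v_j}\,\mathcal L\Big(g+\sum_{j:\,\epsilon_j\ne0}\frac{v_j}{\,\cdot+i\epsilon_j\omega_j}\Big)dv\bigg\}d\omega.$$

**Proof** Put $\widetilde T(s)=1+\int(s+y)^{-1}R(dy)$ and $\widetilde Y(s)=1/(s\widetilde T(s))$. Lemma 1 applies to $\widetilde T$, with $\kappa=1$,
$$\widetilde\Phi(s)=e^{-s}s^{-b}\Phi(s),\qquad \widetilde A(s)=1+b/s+A(s).$$
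Let $C_R$ be its kernel in (9), and let $C$ be the kernel of $Y$. Transposing and rescaling the matrix shows that $\widetilde Y$ also satisfies the determinantal formula in (9), with kernel $\widetilde C(u,v)=-(v/u)\,C_R(v,u)$. We claim that $\widetilde C=C$.

Write $\chi=1/(v-u)$. Differentiating (7), once for each kernel, gives
$$(\partial_v-A(v))\,C=-(\partial_u+A(u))\chi,\qquad(\partial_u-\widetilde A(u))\,u\widetilde C=-v(\partial_v+\widetilde A(v))\chi. \tag{20}$$
Equation (17) is equivalent to $sA\widetilde A-(sA)'=a$. Hence, as operators,
$$(\partial_u-\widetilde A)\,u\,(\partial_u+A)=u\partial_u^2+(1-b-u)\partial_u-a,$$
$$(\partial_v-A)\,v\,(\partial_v+\widetilde A)=v\partial_v^2+(1+b+v)\partial_v+1-a.$$
These two operators agree on $\chi$, because the second result minus the first is $2(v-u)\chi^3-(2+v-u)\chi^2+\chi=0$. By (20), it follows that
$$\partial_u\partial_v\big\{u\,\widetilde\Phi(u)\,\Phi(v)\,(C-\widetilde C)\big\}=0. \tag{21}$$

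By the definition of the kernels in (9), both $C-\chi$ and $\widetilde C-\chi$ are smooth on $(0,\infty)^2$ and lie in $[0,1/u]$. So (21) holds across the diagonal as well, and the function in braces has zero increment over every rectangle. That function is bounded in absolute value by $\widetilde\Phi(u)\Phi(v)$. Sending one corner of the rectangle to $(\infty,\infty)$ shows that it vanishes, which proves the claim.

By (9) and continuity, the bounded r.v.s $Y(u)/Y(v)$ have the same mixed moments as the r.v.s $\widetilde Y(u)/\widetilde Y(v)$. They therefore have the same joint law. Both $uY(u)$ and $u\widetilde Y(u)$ tend to $1$ as $u\to\infty$, so $Y\overset d=\widetilde Y$. Thus $1+\widehat M\overset d=\widetilde T$, which is (18).

We may now assume that $1-\widehat F=1/\widetilde T$. By Fourier inversion, the density $F'(x)$ is a fixed multiple of $\int_0^\infty\mathrm{Re}\,\widehat F(i\omega)\cos(\omega x)\,d\omega$. Here
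$$\mathrm{Re}\,\widehat F(i\omega)=\int\frac{\lambda^2\,P(d\lambda)}{\lambda^2+\omega^2}=1-\frac12\sum_{\epsilon=\pm1}\int_0^\infty e^{-v\widetilde T(i\epsilon\omega)}\,dv,$$
since $\mathrm{Re}\,\widetilde T(\pm i\omega)\ge1$. This function is non-negative. Its integral in $\omega$ is a multiple of $P(\lambda)=R(1)$, which has all moments. By Fubini's theorem, $E[e^{-R(g)}\prod_jF'(X_j)]$, with the data held fixed, is a constant multiple of $\mathcal J(g)$. Bayes' formula gives (19). □

In (18), the long-run rate $1/\mu$ is the atom $R\{0\}$. It has a gamma law of shape $b$, and is independent of the transient part $M(t)-t/\mu$. This independence characterizes the family.

**Proposition 5** *Assume that $\alpha$ is not concentrated at one point, and that $\int|\log\lambda|\,\alpha(d\lambda)<\infty$. Then $\mu$ is independent of the process $(M(t)-t/\mu;\ t\ge0)$ if and only if, after a change of time unit, $\alpha=\alpha_{a,b}$ for some $b>0$.*

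**Proof** Only necessity remains. The mean $m$ and the variance $\sigma^2$ of $P$ are a.s. finite. Since $F\le M\le F/(1-F)$, we have $M(t)/t\to m$ as $t\to0$. So $1/\mu$ is independent of $m-1/\mu$.

Under our moment condition, the law of $\lambda G(d\lambda)$ has density proportional to $e^{G(1)-G(1/\lambda)}$ with respect to the law of $G$ (Tsilevich *et al.* (2001)). Integrating out $G(1)$, we see that $P'(d\lambda)=\lambda P(d\lambda)/m$ has density proportional to $\mu^{-a}$ with respect to $\mathcal D(\alpha)$. This change of measure preserves the independence just found. For $P'$, the two variables are $m$ and $\sigma^2/m$. Hence
$$m\ \text{ and }\ D=\sigma^2/m\ \text{ are independent, and }\ Em^{-a}<\infty. \tag{22}$$

We next show that $m$ has all positive moments. Choose $c$ with $0<a_1=\alpha(0,c]<a$. Let $V=P(0,c]$, and let $m^*$ be the mean of $P$ conditioned on $(c,\infty)$. Then $V$ and $m^*$ are independent, and $(1-V)m^*\le m\le m^*$. Choose $d$ with $Pr(D\le d)\ge1/2$. If $m>x>2c$ and $D\le d$, then $dm\ge\sigma^2\ge Vm^2/4$, so $V\le4d/x$. By (22), for every $h>0$,
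$$Pr\Big(V\le\frac h{x+h}\Big)Pr(m^*>x+h)\le Pr(m>x)\le2\,Pr\Big(V\le\frac{4d}x\Big)Pr(m^*>x).$$
As $\epsilon\to0$, $Pr(V\le\epsilon)$ is asymptotic to a constant times $\epsilon^{a_1}$. For a sufficiently large $h$, it follows that $Pr(m^*>x+h)\le Pr(m^*>x)/2$ for all large $x$. Thus $m$ has all moments. So does $\alpha$, because $m$ dominates the first term of its stick-breaking series.

Put $G_j=G(\lambda^j)$. Differentiating the Laplace functional gives $E[(G_1+vG_2)e^{-vG_1}]=\alpha(\lambda)\,Ee^{-vG_1}$. Its derivatives at $v=0$ give
$$EG_1^{k+1}=\alpha(\lambda)\,EG_1^k+k\,E[G_2G_1^{k-1}].$$
Substitute $G_1=G_0m$ and $G_2=G_0(m^2+mD)$. Using (22) and the independence of $G_0$ and $P$, we obtain
$$a\,Em^{k+1}=\big(\alpha(\lambda)+k\,ED\big)Em^k,\qquad k\ge0.$$
Since $0<ED<\infty$, these are the moments of a gamma law, and they determine it. By (22), its shape is $a+b$ for some $b>0$. Change the time unit so that its rate is one.

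By (18), $m$ has this same law under $\mathcal D(\alpha_{a,b})$. Finally, $a$ and the law of $m$ determine $Ee^{-vG_0m}=\exp\{-\int\log(1+v\lambda)\,\alpha(d\lambda)\}$. This determines the Stieltjes transform of $\alpha$, so $\alpha=\alpha_{a,b}$. □

## 6 Conclusions

Under a Dirichlet mixture of exponentials, exact distribution theory extends to nonlinear functionals that involve every convolution power of $F$. For any base measure, the predictive law of the residual waiting time gives the law of the mean age and of the increments of $H$. A weighted version gives the law of $M^*$ whenever $\mu$ is a.s. finite.

For the ordinary r.f. $M$, the base measures $\alpha_{a,b}$ provide both objects sought by Conti and Muliere: a prior specified directly on $M$, and a closed form for its posterior law. For other base measures we have obtained only the moment formula (12). The exact law of $M(t)$ when $F$ itself is a Dirichlet process is not covered by our results.

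## References

Anderson, G. W. (1991). A short proof of Selberg's generalized beta formula. *Forum Mathematicum*, **3**, 415–417.

Borodin, A., Olshanski, G. and Strahov, E. (2006). Giambelli compatible point processes. *Advances in Applied Mathematics*, **37**, 209–248.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, **18**, 429–442.

Coen, A., Gutiérrez, L. and Mena, R. H. (2019). Modeling failures times with dependent renewal type models via exchangeability. arXiv:1905.05145.

Conti, P. L. and Muliere, P. (n.d.). Predictive Bayesian nonparametric renewal function estimation. Manuscript.

Dixon, A. L. (1905). Generalizations of Legendre's formula $KE'-(K-E)K'=\frac12\pi$. *Proceedings of the London Mathematical Society* (2), **3**, 206–224.

Enriquez, N. and Noiry, N. (2020). A solvable class of renewal processes. arXiv:2003.13053.

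Feldmann, A. and Whitt, W. (1998). Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. *Performance Evaluation*, **31**, 245–279.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, **1**, 209–230.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences*, **138**, 5674–5685.

Greenwood, P., Omey, E. and Teugels, J. L. (1982). Harmonic renewal measures. *Z. Wahrsch. verw. Gebiete*, **59**, 391–409.

Ismail, M. E. H. and Kelker, D. H. (1979). Special functions, Stieltjes transforms and infinite divisibility. *SIAM Journal on Mathematical Analysis*, **10**, 884–901.

Kerov, S. (1998). Interlacing measures. *American Mathematical Society Translations* (2), **181**, 35–83.

Lijoi, A. and Prünster, I. (2009). Distributional properties of means of random probability measures. *Statistics Surveys*, **3**, 47–95.

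Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *The Annals of Statistics*, **12**, 351–357.

Nakano, F., Trinh, H. D. and Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *Journal of Functional Analysis*, **185**, 274–296.

Widom, H. (1976). Asymptotic behavior of block Toeplitz matrices and determinants. II. *Advances in Mathematics*, **21**, 1–29.
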